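# Small winning strategies in safety games: subexponential approximation and the class W[1]

Claude

*Autonomous unpublished manuscript*

Ehlers showed that the size $n$ of a smallest arena-based winning strategy in a safety game is NP-hard to approximate within any constant factor. He also showed that, for fixed action sets, the guarantee $2^{\delta n}$ is achievable in polynomial time for every $\delta>0$. We close this gap under the weakest possible assumption for randomised algorithms. With two actions per player, a randomised polynomial-time algorithm with an effective guarantee $2^{o(n)}$ exists if and only if W[1] has randomised fixed-parameter algorithms. Assuming only FPT $\neq$ W[1], we exclude deterministic polynomial-time algorithms with guarantee $2^{n^\gamma}$ for all $\gamma<1/6$, and with any computable guarantee if the action sets are unrestricted.

## 1 Introduction

When a game on a finite graph is solved in practice, the winning strategy often matters more than the identity of the winner. In synthesis it is compiled into a circuit, and in model checking it explains the result to a user. Both uses call for a strategy that visits few positions.

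Ehlers [5] studied how well the smallest size $n$ of such a strategy can be approximated. For safety and Muller games, he proved that a guarantee $c\cdot n$ is NP-hard to achieve for every constant $c$. For safety games with fixed action sets, he gave a polynomial-time algorithm with guarantee $2^{\delta n}$ for every $\delta>0$. Since the algorithm merely enumerates strategies of logarithmic size, one might expect it to be far from optimal.

### 1.1 Scope of this paper

We raise the lower bound for safety games from $c\cdot n$ to $2^{o(n)}$, which matches the algorithm. The bound holds with two actions per player and assumes that Clique has no randomised fixed-parameter algorithm. This assumption is stronger than P $\neq$ NP, but we prove that it is also necessary. We add lower bounds under the deterministic assumption FPT $\neq$ W[1], and weaker lower bounds for Muller games. Finally, we show that the tight bound depends on cycles: acyclic safety games with fixed action sets admit the guarantee $2^{O(n/\log n)}$.

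In our reduction, player 0 claims to know a $k$-clique. The game stores short hash values of her vertices. Player 1 repeatedly asks her to reveal two of them, and may then hash one of these under another key. The number of keys depends only on $k$, so a truthful player needs few positions. A dishonest player must keep replacing vertices by others with the same hash value. If her strategy is small, we can rank her vertices so that every replacement lowers a rank, which cannot go on forever.

Section 2 fixes the terminology and Section 3 states the results. Section 4 supplies the hash functions, Section 5 proves the lower bounds, and Section 6 gives the algorithms.

### 1.2 Related work

The closest work is [5]. Ehlers and Moldovan [6] compare heuristics and record the constant-factor bound as the best one known.

Stronger bounds are known for minimum-weight satisfying assignments of monotone circuits. The NP-hardness result of Dinur and Safra [4] can be moved to games by attaching long paths to the inputs. This makes $n$ as large as the circuit, and only excludes certain guarantees of the form $n^{1+o(1)}$.

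Marx [14] excluded all computable guarantees for monotone circuits under parameterised assumptions, and Guruswami, Lin, Ren and Zheng [8] sharpened his analysis. We take from Marx the idea of quantifying universally over hash functions. His gap does not carry over to games, because it counts only inputs. In a game, each hash function costs a position, and a compressing family that is perfect for sets of size $L$ has $\Omega(L)$ members. Similarly, in the list version of constraint satisfaction in [9], the number of variables grows with the list size to be excluded.

Alekhnovich and Razborov [1] used expanders in a randomised gap reduction for monotone circuits. Kundu et al. [12, Theorem 12.4] select clique vertices bit by bit, as we do, to exclude subexponential running time for an exact problem. Our ranking adapts the unique-neighbour argument known from expander codes [15], and Lemma 13 is a ball-growing argument in the spirit of [13].

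## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. Logarithms are binary unless a base is given.

### 2.1 Games and strategies

We use the model of [5]. An arena $(V_0,V_1,A_0,A_1,E_0,E_1,v_0)$ has positions $V_p$, actions $A_p$ and a partial move function $E_p:V_p\times A_p\rightharpoonup V_{1-p}$ for each player $p$. Play starts in $v_0\in V_0$, and a player who picks an unavailable action loses. In a *safety game*, player 0 wins all infinite plays. In a *Muller game*, she wins an infinite play if the set of $V_0$-positions seen infinitely often belongs to an explicitly listed family. The size of a game is denoted by $N$.

An *arena-based strategy* is a positional or finite-memory strategy. Its size is the number of positions in $V_0$, or of pairs of such a position and a memory content, on which it is defined. The size is thus at least the number of $V_0$-positions that the strategy can visit. We write $\mathrm{opt}(\mathcal G)$ for the least size of a winning arena-based strategy of player 0, with $\mathrm{opt}(\mathcal G)=\infty$ if there is none.

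For $v\in V_0$ and an available action $a$, let $\mathrm{Succ}(v,a)\subseteq V_0$ be the set of positions that can result from $a$ and one reply of player 1. The *position graph* has an edge from $v$ to each member of these sets. A game is *acyclic* if this graph has no cycles other than self-loops.

We describe games by directed graphs whose *nodes* belong to either player, without requiring alternation. To obtain an arena, take all nodes as $V_0$. Follow each move from a node of player 0 by a forced move of player 1, and precede each choice at a node of player 1 by a forced move of player 0. Strategy size then counts the visited nodes of both players. If all out-degrees are at most two, then two actions per player suffice.

### 2.2 Approximation quality and complexity assumptions

Following [5], an algorithm *approximates within* $g$ if, on input $(\mathcal G,n)$, it accepts whenever $\mathrm{opt}(\mathcal G)\le n$ and rejects whenever $\mathrm{opt}(\mathcal G)>\max\{n,g(n)\}$. Lower bounds for this task also apply to the construction of strategies. Randomised algorithms may err with probability $1/3$.

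As is customary in parameterised complexity [7], $o(\cdot)$ is meant effectively. Thus $g(n)=2^{o(n)}$ says that from $j$ one can compute a threshold beyond which $g(n)\le 2^{n/j}$.

Clique asks whether a graph $H$ has $k$ pairwise adjacent vertices. It is W[1]-complete [7], so FPT = W[1] holds exactly if Clique can be decided in time $F(k)|H|^{O(1)}$ for a computable $F$. We write W[1] $\subseteq$ rFPT if a randomised algorithm achieves such a bound. The *randomised exponential time hypothesis* (rETH) says that, for some $c>0$, 3-SAT with $v$ variables has no randomised algorithm running in time $O(2^{cv})$.

## 3 An overview of the results

### 3.1 Summary of the results in [5]

**Theorem 1** ([5], Theorem 11). *In safety and Muller games, approximating $\mathrm{opt}$ within any constant factor is NP-hard.*

**Theorem 2** ([5], Corollary 14 and its proof). *Fix the action sets and $\delta>0$. In safety games, $\mathrm{opt}$ can be approximated within $2^{\delta n}$ in time $N^{O(1+1/\delta)}$.*

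### 3.2 New results

Our main result determines when Theorem 2 can be improved.

**Theorem 3.** *Fix action sets with at least two actions each. The following are equivalent.*

1. *For some $g(n)=2^{o(n)}$, a randomised polynomial-time algorithm approximates $\mathrm{opt}$ in safety games within $g$.*
2. *W[1] $\subseteq$ rFPT.*

*If FPT = W[1], the algorithm in 1 can be made deterministic.*

**Theorem 4.** *Consider safety games with two actions per player.*

- *(a) Unless FPT = W[1], no deterministic polynomial-time algorithm approximates $\mathrm{opt}$ within $2^{n^\gamma}$, for any $\gamma<1/6$.*
- *(b) Under rETH, there is $c>0$ such that, for all sufficiently small $\delta>0$, no randomised algorithm approximates $\mathrm{opt}$ within $2^{\delta n}$ in time $O(N^{c\delta^{-1/9}})$.*

**Theorem 5.** *Let $F$ and $g$ be computable. Unless FPT = W[1], no deterministic algorithm approximates $\mathrm{opt}$ within $g$ in time $F(n)N^{O(1)}$ on safety games with unrestricted action sets.*

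**Theorem 6.** *Fix action sets with at least two actions each.*

- *(a) For Muller games, and for acyclic safety games, no randomised polynomial-time algorithm approximates $\mathrm{opt}$ within $2^{o(\sqrt n)}$ unless W[1] $\subseteq$ rFPT. No deterministic one does so within $2^{n^{o(1)}}$ unless FPT = W[1].*
- *(b) For acyclic safety games, a deterministic polynomial-time algorithm approximates $\mathrm{opt}$ within $2^{O(n/\log n)}$.*

The lower bounds for safety games extend to Büchi, co-Büchi, generalised Büchi, parity, Rabin and Streett games, which contain them as a special case.

*Table 1: Polynomial-time guarantees. The lower bound of [5] excludes $c\cdot n$ if P $\neq$ NP.*

| Games | Excluded if FPT $\neq$ W[1] | Excluded if W[1] $\not\subseteq$ rFPT | Achievable |
|---|---|---|---|
| Safety, fixed actions | $2^{n^\gamma}$, $\gamma<1/6$ | $2^{o(n)}$ | $2^{\delta n}$ for all $\delta>0$ [5] |
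| Safety, any actions | every computable $g$ | | |
| Acyclic safety, fixed actions | $2^{n^{o(1)}}$ | $2^{o(\sqrt n)}$ | $2^{O(n/\log n)}$ |
| Muller, fixed actions | $2^{n^{o(1)}}$ | $2^{o(\sqrt n)}$ | |

## 4 Lossless hash families

In this section and the next, $k\ge2$. We call $\ell$ *large* if it exceeds a suitable bound computable from $k$, and in Lemma 8(c) from $k$ and $L$. Constants hidden in $O(\cdot)$ do not depend on $k$, $\ell$ or $L$.

**Definition 7.** *Functions $h_1,\dots,h_D:\{0,1\}^\ell\to\{0,1\}^b$ form an $(L,\eta)$-lossless family if every $W\subseteq\{0,1\}^\ell$ with $|W|\le L$ satisfies*
$$\sum_{r=1}^D|h_r(W)|\ge(1-\eta)D|W|.$$
*The indices $r\in[D]$ are called keys.*

Such families are unbalanced lossless expanders. We need three constructions. The first is the usual probabilistic one, the second is due to Guruswami, Umans and Vadhan, and the third uses code concatenation.

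**Lemma 8.** *For large $\ell$, the tables of an $(L,\frac1{8k})$-lossless family with $kb=O(\ell)$ can be produced in time $2^{O(\ell)}$ in each of the following ways:*

- *(a) randomly, with failure probability at most $2^{1-\ell}$, for $D=48k^2$ and $L=2^{\ell/(2k)}$;*
- *(b) deterministically, for $D=O(\ell^{2+2/\alpha})$ and $L=2^{\ell/k}$, where $\alpha>0$ is any fixed constant;*
- *(c) deterministically, for $D=192k^2$ and any given $L$.*

*Proof.* (a) More generally, let $1/\eta$ be an integer, $D=6k/\eta$, $\ell\ge D$ and $b=\lceil\ell/k\rceil$. Choose all function values independently and uniformly.

Fix a set $W$ of size $w\le L$ and expose its $Dw$ values one at a time. Whatever the earlier outcomes, a value repeats an earlier one for the same key with probability at most $L/2^b\le2^{-\ell/(2k)}$. Hence at least $\eta Dw=6kw$ repetitions occur with probability at most $2^{Dw}2^{-3\ell w}$. There are at most $2^{\ell w}$ sets of size $w$. The family therefore fails to be $(L,\eta)$-lossless with probability at most $\sum_{w\ge1}2^{-\ell w}\le2^{1-\ell}$. Now take $\eta=1/(8k)$.

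(b) We use the following theorem from [10]. For fixed $\alpha>0$, all $K\le2^\ell$ and all $\eta>0$, there is an explicit bipartite graph with $2^\ell$ left vertices, left degree $D=O((\ell\log K/\eta)^{1+1/\alpha})$ and at most $D^2K^{1+\alpha}$ right vertices, in which every left set $W$ of size at most $K$ has at least $(1-\eta)D|W|$ neighbours.

Take $K=2^{\lceil\ell/k\rceil}$ and $\eta=1/(8k)$, and let $h_r(x)$ be the $r$-th neighbour of $x$. For large $\ell$, we obtain $D=O(\ell^{2+2/\alpha})$ and $kb\le(2+\alpha)\ell$.

(c) Put $\eta=1/(32k)$. Choose a multiple $\beta$ of $k$ with $\beta\ge D$ and $2^{\beta/(2k)}\ge L$. By the proof of (a), there is an $(L,\eta)$-lossless family $f_1,\dots,f_D$ from $\Sigma=\{0,1\}^\beta$ to $\{0,1\}^{\beta/k}$. Exhaustive search finds it in time depending only on $k$ and $L$.

Let $m=4\lceil\ell/\beta\rceil$. A Hamming ball of radius $m/2$ in $\Sigma^m$ has at most $2^{m+\beta m/2}$ elements. Greedy selection thus yields at least $2^{\beta m/2-m}\ge2^\ell$ words at pairwise distance more than $m/2$. Assign distinct such words $C(x)$ to the strings $x\in\{0,1\}^\ell$, and set
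$$h_r(x)=\big(f_r(C(x)_1),\dots,f_r(C(x)_m)\big).$$
For large $\ell$ we have $kb=\beta m\le8\ell$, and the construction takes time $2^{O(\ell)}$.

Fix $W$ with $|W|\le L$ and a coordinate $i$. List the symbols $\sigma_1,\sigma_2,\dots$ that occur as $C(x)_i$ for $x\in W$ by non-increasing multiplicity $\mu_1\ge\mu_2\ge\cdots$, and put $\mu_j=0$ beyond the end of the list. *Mark* the triple $(x,r,i)$ if $C(x)_i$ has the same $f_r$-value as an earlier symbol in the list. Let $d_j$ be the number of keys for which this happens to $\sigma_j$. Losslessness of $f$ on $\{\sigma_1,\dots,\sigma_j\}$ gives $d_1+\dots+d_j\le\eta Dj$. So the number of marks at coordinate $i$ is
$$\sum_j\mu_jd_j=\sum_j(\mu_j-\mu_{j+1})(d_1+\dots+d_j)\le\eta D|W|.$$

Suppose that $x\ne y$ in $W$ satisfy $h_r(x)=h_r(y)$. At each of the more than $m/2$ coordinates $i$ where their codewords differ, $(x,r,i)$ or $(y,r,i)$ is marked. Hence in each fibre of $h_r$ on $W$, all but at most one element have more than $m/4$ marks for the key $r$. Counting marks gives
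$$\frac m4\sum_r\big(|W|-|h_r(W)|\big)\le m\eta D|W|.$$
Thus $h$ is $(L,4\eta)$-lossless, as required. □

It is essential that $D$ does not grow with $L$ in (a) and (c). With so few keys, a small set need not have any key that is injective on it. The following weaker property will be enough.

**Lemma 9.** *Let $h$ be $(L,\frac1{8k})$-lossless and $|W|\le L$. There is a function $\mathrm{rk}:W\to\{0,\dots,\ell\}$ with the following property. Call a key $r$ good for $x\in W$ if every $y\in W\setminus\{x\}$ with $h_r(y)=h_r(x)$ satisfies $\mathrm{rk}(y)<\mathrm{rk}(x)$. Then any $k$ or fewer elements of $W$ have a common good key.*

*Proof.* Let $\emptyset\ne W'\subseteq W$. A fibre of $h_r$ on $W'$ with $s\ge2$ elements contributes $s-1\ge s/2$ to $|W'|-|h_r(W')|$. Hence there are at most $D|W'|/(4k)$ pairs $(x,r)$ such that $x$ collides under $h_r$ with another element of $W'$. So at least half of the elements of $W'$ have collisions in $W'$ for at most $D/(2k)$ keys.

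Start with $W'=W$. Give these elements the smallest unused rank, remove them, and repeat. Since $|W|\le2^\ell$, nothing remains after $\ell+1$ steps. For each element, at most $D/(2k)$ keys are not good, so $k$ elements exclude at most $D/2$ keys. □

## 5 Arena-based strategies in games

Let $(H,k)$ be an instance of Clique. By adding isolated vertices, we may assume that the vertex set is $\{0,1\}^\ell$ with $\ell$ large. A running time of $2^{O(\ell)}$ is then a fixed-parameter bound for the original instance. Fix an $(L,\frac1{8k})$-lossless family from Lemma 8.

### 5.1 The construction

Let $P$ be a set of words over $[D]$ of length at most $k$ that contains the empty word. A *record* is a sequence $(r_1,a_1),\dots,(r_j,a_j)$ with all $a_u\in\{0,1\}^b$ whose *pattern* $r_1\cdots r_j$ lies in $P$. Play starts at the empty record. A round from a record of length $j$ has three steps.

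1. Player 1 picks a pair $\{i,i'\}$ of distinct indices in $[k]$.
2. Player 0 names vertices $y_i$ and $y_{i'}$. She loses unless they are adjacent in $H$ and $h_{r_u}(y_u)=a_u$ for each $u\in\{i,i'\}$ with $u\le j$.
3. Player 1 keeps the record or updates it. To update it, he picks $u\in\{i,i'\}$ with $u\le j+1$ and a key $t$. He writes $(t,h_t(y_u))$ into entry $u$, and may also erase all entries after $u$. The new pattern must lie in $P$.

A node stores the current record and the choices made so far in the round. An answer that fails the test in step 2 leads to a node of player 0 without successors. We use three versions of this game.

- $\mathcal G_{\rm wide}$ is the safety game in which each step is a single move and $P$ consists of the words $r^ps^{p'}$ with $r,s\in[D]$, $p,p'\ge0$ and $p+p'\le k$. Here $|P|\le1+\sum_{j=1}^kjD^2\le k^2D^2$.
- $\mathcal G_{\rm bin}$ is the same game with out-degree at most two. Player 0 spells her answer in $2\ell$ moves, and player 1 makes his choices through binary trees.
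- $\mathcal G_{\rm acyc}$ is built like $\mathcal G_{\rm bin}$, but $P$ contains all words of length at most $k$, so $|P|\le(D+1)^k$. Nodes also store the round number. After $T=k(\ell+2)$ rounds, play enters a sink $\bot$ with a self-loop.

The last game is acyclic. It has the same winning plays under the safety condition as under the Muller condition $\{\{\bot\}\}$.

There are at most $|P|2^{kb}$ records and $O(k^2D2^{2\ell})$ nodes per record and round. For large $\ell$, all three games can therefore be built in time $2^{O(\ell)}$.

### 5.2 The gap

**Lemma 10.** *If $H$ has a $k$-clique, then*
$$\mathrm{opt}(\mathcal G_{\rm wide})\le k^4D^2,\qquad \mathrm{opt}(\mathcal G_{\rm bin})\le k^4D^2(\ell+3D),$$
$$\mathrm{opt}(\mathcal G_{\rm acyc})\le T(D+1)^kk^2(\ell+3D)+1.$$

*Proof.* Let $x_1,\dots,x_k$ be a clique, and let player 0 always answer $y_u=x_u$. This strategy is positional and winning. Every reachable record satisfies $a_u=h_{r_u}(x_u)$ and is thus determined by its pattern.

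In $\mathcal G_{\rm wide}$, each such record accounts for $1+2\binom k2\le k^2$ visited nodes. Step 3 offers at most $4D+1$ choices. In the other two games, each record therefore accounts for at most $\binom k2(1+2\ell+4D)\le k^2(\ell+3D)$ visited nodes. In $\mathcal G_{\rm acyc}$ this count applies once per round, and the sink adds one node. □

**Lemma 11.** *If $H$ has no $k$-clique, then $\mathrm{opt}(\mathcal G_{\rm wide})>L/2$ and $\mathrm{opt}(\mathcal G_{\rm bin})>L/2$.*

*Proof.* Suppose that player 0 has a winning strategy of size at most $L/2$, possibly with memory. We find a $k$-clique. All plays below follow this strategy, so every answer passes the test in step 2.

Let $W$ be the set of vertices that she names in some play. Each answer is stored in the node at which step 3 begins, so $|W|\le L$. Rank $W$ as in Lemma 9.

A record of length $j$ *represents* $(x_1,\dots,x_j)\in W^j$ if, for every $u\le j$, we have $a_u=h_{r_u}(x_u)$ and $r_u$ is good for $x_u$. At such a record, every answer for an index $u\le j$ satisfies
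$$y_u=x_u\quad\text{or}\quad\mathrm{rk}(y_u)<\mathrm{rk}(x_u).\tag{1}$$

A record *holds* a tuple if it represents the tuple and its last key is good for all entries of the tuple. The empty record holds the empty tuple. Among the tuples held by reachable records, choose $x=(x_1,\dots,x_j)$ such that the vector
$$(\mathrm{rk}(x_1),\dots,\mathrm{rk}(x_j),\infty,\dots,\infty)$$
of length $k$ is lexicographically smallest.

*Claim.* Suppose that a play reaches a record representing $x$. Let $u\le\min\{j+1,k\}$ be such that the keys $r_1,\dots,r_{u-1}$ are all equal, and let player 1 pick any pair containing $u$. Then $u\le j$ and $y_u=x_u$.

If the claim fails, then by (1) either $u=j+1$ or $\mathrm{rk}(y_u)<\mathrm{rk}(x_u)$. By Lemma 9, some key $t$ is good for all of $x_1,\dots,x_{u-1},y_u$. Let player 1 write $(t,h_t(y_u))$ into entry $u$ and erase all later entries. The new pattern has the form $r^{u-1}t$, so the move is legal. The new record holds $(x_1,\dots,x_{u-1},y_u)$, whose vector is lexicographically smaller than that of $x$. This contradiction proves the claim.

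Next we show that some reachable record holding $x$ has all its keys equal. This is trivial for $j=0$. Otherwise, choose a reachable record holding $x$ with pattern $r^ps^{j-p}$, where $p<j$ and $p$ is as small as possible. Suppose that $p\ge1$, and let player 1 pick a pair containing $p$. The claim gives $y_p=x_p$. The last key $s$ is good for $x_p$, so player 1 can write $(s,h_s(x_p))$ into entry $p$, erase nothing, and obtain another record holding $x$. Its pattern is $r^{p-1}s^{j-p+1}$, contrary to the choice of $p$.

At a record holding $x$ whose keys are all equal, the claim applies to every $u\le\min\{j+1,k\}$. It follows that $j=k$, and that player 0 answers each pair $\{i,i'\}$ with $x_i$ and $x_{i'}$. These answers pass the test, so $x_1,\dots,x_k$ are pairwise adjacent. □

**Lemma 12.** *If $H$ has no $k$-clique, then $\mathrm{opt}(\mathcal G_{\rm acyc})>L/2$.*

*Proof.* Given a winning strategy of size at most $L/2$, define $W$, ranks and representation as above. In round $u\le k$, player 1 picks a pair containing $u$ and writes entry $u$ with a key that is good for $y_u$. After these rounds, the record represents a $k$-tuple.

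In each later round, he picks two indices whose vertices in the current tuple are not adjacent. They exist because $H$ has no $k$-clique. At least one answer $y_u$ must differ from $x_u$, and by (1) it has smaller rank. He rewrites entry $u$ with a key that is good for $y_u$ and erases nothing. The new record represents the tuple in which $y_u$ replaces $x_u$.

The sum of the ranks thus decreases in each of $T-k>k\ell$ rounds. It starts at no more than $k\ell$ and is never negative, a contradiction. □

### 5.3 The lower bounds

In each proof below, $n$ is at least the relevant bound of Lemma 10, and we ensure that $\max\{n,g(n)\}\le L/2$. By Lemmas 10–12, an approximation within $g$ then decides whether $H$ has a $k$-clique. When the family is random, we first reduce the error of the algorithm by repetition, so that the total error stays below $1/3$.

*Proof of Theorem 3, 1 ⇒ 2.* Use $\mathcal G_{\rm bin}$ with Lemma 8(a). For $\ell\ge3D$ we may take $n=2k^4D^2\ell=4608k^8\ell$. Put $\delta_k=1/(13824k^9)$. For large $\ell$,
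$$L/2\ \ge\ 2^{\ell/(3k)}=2^{\delta_kn}\ \ge\ n.\tag{2}$$
Since $g(n)=2^{o(n)}$, we also have $g(n)\le2^{\delta_kn}$ for large $\ell$. Clique is thus decided in randomised time $2^{O(\ell)}$. □

*Proof of Theorem 4.* (a) Choose $\alpha$ with $\gamma(6+6/\alpha)<1$, and use $\mathcal G_{\rm bin}$ with Lemma 8(b). Take $n=k^4D^2(\ell+3D)=O(k^4\ell^{6+6/\alpha})$. For large $\ell$, both $n^\gamma$ and $\log n$ are at most $\ell/k-1=\log(L/2)$. The reduction is deterministic.

(b) We recall the standard lower bound for Clique [3]. Under rETH, the sparsification lemma [11] gives a constant $c'>0$ such that 3-colourability of $v$-vertex graphs has no randomised algorithm running in time $O(2^{c'v})$. Split the vertices into $k$ groups, and join compatible proper colourings of different groups. This yields a Clique instance with at most $k3^{\lceil v/k\rceil}$ vertices. So there is $c_0>0$ such that, for every sufficiently large fixed $k$, Clique has no randomised algorithm running in time $O(2^{c_0k\ell})$.

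Given a small $\delta$, let $k=\lfloor(13824\delta)^{-1/9}\rfloor$, so that $\delta\le\delta_k$. By (2), an approximation within $2^{\delta n}$ in time $O(N^e)$, with $e\ge1$, decides Clique for this $k$ in time $2^{O(e\ell)}$. Hence $e=\Omega(k)=\Omega(\delta^{-1/9})$. □

*Proof of Theorem 5.* Let $D=192k^2$, $n=k^4D^2$ and $L=2\max\{n,g(n)\}$. These numbers depend only on $k$. Using $\mathcal G_{\rm wide}$ with Lemma 8(c), we decide Clique in deterministic time $F(n)2^{O(\ell)}$. □

*Proof of Theorem 6(a).* Use $\mathcal G_{\rm acyc}$, and let $n$ be its bound from Lemma 10.

With Lemma 8(a), we have $\ell\le n\le F(k)\ell^2$ for a computable $F$. If $g(n)=2^{o(\sqrt n)}$, then $\max\{n,g(n)\}\le2^{\ell/(3k)}\le L/2$ for large $\ell$.

With Lemma 8(b) and $\alpha=1$, we have $\ell\le n\le\ell^{O(k)}$. The same inequality then holds for large $\ell$ if $g(n)=2^{n^{o(1)}}$. □

## 6 Approximation algorithms

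We now consider safety games with fixed action sets. Call $S\subseteq V_0$ *closed* if every $v\in S$ has an available action $a$ with $\mathrm{Succ}(v,a)\subseteq S$. The positions visited by a winning strategy form a closed set, and a closed set containing $v_0$ carries a winning positional strategy. So $\mathrm{opt}$ is the least size of a closed set containing $v_0$.

Let $B(z,d)$ be the set of positions reachable from $z$ in at most $d$ steps in the position graph. The out-degree is at most $|A_0||A_1|$, so $|B(z,d)|\le2^{\lambda d}$ for the constant $\lambda=\lceil\log(|A_0||A_1|+1)\rceil$.

### 6.1 Cutting a strategy into pieces

For integers $q\ge1$ and $n\ge Q:=q3^q$, put $\rho=\lfloor n/Q\rfloor$ and $R=\lfloor n/q\rfloor$. Note that $n\le2Q\rho$.

A *piece* is a pair $(z,Y)$ with $z\in V_0$ such that, for some $d\in\{\rho,\dots,R\}$,
$$Y\subseteq B(z,d)\quad\text{and}\quad d\,|Y|\le n/q.$$
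In particular, $|Y|\le2Q$. For given $z$ and $d$, there are at most $(2^{\lambda d}+1)^{n/(qd)}$ choices for $Y$. So there are at most $Nn2^{(\lambda+1)n/q}$ pieces, and they can be listed in time polynomial in this bound.

The *interior* $I(z,Y)$ is the largest set $I\subseteq B(z,R)$ in which every position $v$ has an available action $a$ with $\mathrm{Succ}(v,a)\subseteq I\cup Y$. It is found in polynomial time by repeatedly deleting positions that violate this condition. It has at most $2^{\lambda n/q}$ elements.

If $\mathrm{opt}\le n$, fix a winning positional strategy of size at most $n$. Let $\Gamma$ be the graph on the $V_0$-positions it visits, with edges from $v$ to $\mathrm{Succ}(v,a)$ for the action $a$ chosen at $v$.

**Lemma 13.** *For every vertex $z$ of $\Gamma$, there is a piece $(z,Y_z)$ such that $Y_z$ consists of vertices of $\Gamma$ that are reachable from $z$ and have $\Gamma$-distance at least $\rho$ from it, and $I(z,Y_z)$ contains all vertices at $\Gamma$-distance less than $\rho$ from $z$.*

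*Proof.* Let $Z_d$ be the set of vertices at $\Gamma$-distance exactly $d$ from $z$. If $d|Z_d|>n/q$ held for all $d\in\{\rho,\dots,R\}$, we would get
$$n\ge\sum_{d=\rho}^R|Z_d|>\frac nq\ln\frac{R+1}\rho\ge\frac nq\ln3^q>n.$$
So some such $d$ satisfies $d|Z_d|\le n/q$, and we take $Y_z=Z_d$. The set $Z_0\cup\dots\cup Z_{d-1}$ lies in $B(z,R)$, and edges of $\Gamma$ leave it only towards $Z_d$. It is therefore contained in the interior. □

**Lemma 14.** *Let $k=2Q+1$. In time polynomial in $k^kNn2^{n/q}$, one can build a graph $H$ such that*
$$\mathrm{opt}\le n\ \Longrightarrow\ H\text{ has a }k\text{-clique}\ \Longrightarrow\ \mathrm{opt}\le k2^{\lambda n/q}.$$

*Proof.* The vertices of $H$ are the tuples $(i,z,Y,\varphi)$ in which $i\in[k]$, $(z,Y)$ is a piece, and $\varphi:Y\to[k]$. We require $\varphi^{-1}(i)\subseteq I(z,Y)$, and also $v_0\in I(z,Y)$ if $i=1$. Vertices $(i,z,Y,\varphi)$ and $(i',z',Y',\varphi')$ are adjacent if
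$$i\ne i',\qquad\varphi^{-1}(i')\subseteq I(z',Y'),\qquad\varphi'^{-1}(i)\subseteq I(z,Y).$$
There are at most $k^k$ vertices per piece, which gives the time bound.

A $k$-clique selects one piece for each $i\in[k]$. Each element $y$ of a selected set $Y$ lies in the interior of the piece with number $\varphi(y)$. The union of the $k$ interiors is therefore closed. It contains $v_0$ and has at most $k2^{\lambda n/q}$ elements.

Conversely, let $\mathrm{opt}\le n$, and take a spanning tree of $\Gamma$ directed away from $v_0$. While its height is at least $\rho$, choose a deepest vertex, declare its ancestor $\rho-1$ levels above it a *centre*, and delete the subtree of this centre. Finally, declare $v_0$ a centre. Each deletion removes at least $\rho$ vertices, so there are at most $n/\rho+1\le k$ centres. Every vertex of $\Gamma$ is at distance less than $\rho$ from some centre.

List the centres as $z_1=v_0,z_2,\dots,z_k$, with repetitions if needed. By Lemma 13, the interiors of the pieces $(z_i,Y_{z_i})$ cover $\Gamma$. Let $\varphi_i$ send each $y\in Y_{z_i}$ to the number of a piece whose interior contains $y$. The tuples $(i,z_i,Y_{z_i},\varphi_i)$ form a $k$-clique. □

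### 6.2 The algorithms

Both algorithms first dispose of the easy cases. If $n$ is below a fixed constant, they try all sets of at most $n$ positions. If $N\le\max\{n,2^{n/q}\}$, they accept exactly when player 0 wins the game. This takes polynomial time, and acceptance implies $\mathrm{opt}\le N\le\max\{n,2^{n/q}\}$. In the remaining case, $n<N$ and $2^{n/q}<N$, so there are only polynomially many pieces.

*Proof of Theorem 3, 2 ⇒ 1.* Suppose that Clique can be decided in time $F(k)|H|^{O(1)}$. Let $\Phi(q)=\max\{k^k,F(k)\}$, where $k=2q3^q+1$. Let $q(n)$ be the largest $q$ such that a fixed machine computes $\Phi(1),\dots,\Phi(q)$ within $n$ steps and all these values are at most $n$. This function is non-decreasing, unbounded, and computable in time polynomial in $n$. It only has to be evaluated when $n<N$.

Use $q=q(n)$. Outside the easy cases, $q\ge1$ and $Q,k^k,F(k)\le n<N$. So the graph of Lemma 14 can be built and tested for a $k$-clique in polynomial time. This approximates $\mathrm{opt}$ within
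$$g(n)=n\,2^{\lambda n/q(n)}=2^{o(n)}.$$
The algorithm is deterministic if the one for Clique is. □

*Proof of Theorem 6(b).* For $n\ge9$, use $q=\lfloor\frac12\log_3n\rfloor$, so that $Q\le q\sqrt n\le n$. Outside the easy cases, compute $X_0=\emptyset$ and
$$X_{j+1}=\{z:\text{some piece }(z,Y)\text{ has }z\in I(z,Y)\text{ and }Y\subseteq X_j\}.$$
Accept if $v_0\in X_{2Q}$. This takes polynomial time.

By induction, every $z\in X_j$ lies in a closed set that is a union of at most $(2Q+1)^j$ interiors. For the step, join $I(z,Y)$ with the closed sets of the at most $2Q$ elements of $Y$. Acceptance therefore implies
$$\mathrm{opt}\le(2Q+1)^{2Q}\,2^{\lambda n/q}=2^{O(n/\log n)}.$$

Conversely, let $\mathrm{opt}\le n$. Define the height of a vertex of $\Gamma$ as the length of a longest simple path starting there. As the game is acyclic, the height of each element of $Y_z$ is at most the height of $z$ minus $\rho$. By Lemma 13 and induction, $X_j$ contains every vertex of height less than $j\rho$. The height of $v_0$ is less than $n\le2Q\rho$, so the algorithm accepts. □

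## 7 Conclusion

For safety games with fixed action sets, the exponential guarantee of [5] is optimal among randomised polynomial-time algorithms precisely when W[1] $\not\subseteq$ rFPT. The restriction on the action sets is needed, since without it no computable guarantee is possible unless FPT = W[1]. Cycles are also needed for the tight bound, as acyclic games admit a better guarantee.

Two questions remain open. First, we have not proved the bound $2^{o(n)}$ from FPT $\neq$ W[1] alone. Randomness enters only through Lemma 8(a), so it would suffice to construct constant-degree expanders with such parameters deterministically, a problem discussed in [2]. Second, the bounds $2^{o(\sqrt n)}$ and $2^{O(n/\log n)}$ for acyclic games do not match.
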